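# On the worst case performance of the steepest descent iteration for nonsymmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** With Chebyshev step lengths, the steepest descent iteration solves a symmetric positive definite system with condition number $C$ in $\mathcal O(\sqrt C\log(1/\varepsilon))$ steps. We remove the symmetry hypothesis, keeping the iteration memoryless and the step lengths positive and fixed in advance. If the numerical range of the matrix lies in a known compact convex set $\Omega$ of the open right half-plane, then $\mathcal O(\Gamma\log(2/\varepsilon))$ steps suffice, where $\Gamma$ is given explicitly by the shape of $\Omega$. If $\Omega$ is not small compared with its distance from the origin and the dimension is unrestricted, no choice of real step lengths improves this by more than an absolute factor. For a truncated sector of fixed half-angle $\theta<\pi/2$, $\Gamma$ has order $C^{\pi/(2\pi-2\theta)}$, which is optimal among all Krylov methods. For a lens, explicit step lengths attain the optimal Krylov convergence factor.

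**Mathematics Subject Classification** 65F10 · 65K05 · 90C30 · 68Q25

## 1 Introduction

Our subject is the linear problem

$$(P_z)\qquad \text{find } z\in\mathbb R^n \text{ such that } F(z)=Hz-b=0,$$

where $H\in\mathbb R^{n\times n}$ has a positive definite symmetric part. Its solution is denoted by $z^*$. The method is

$$z^{k+1}=z^k-\lambda_kF(z^k),\qquad \lambda_k\in\mathbb R, \tag{1}$$

in exact arithmetic. For symmetric $H$, this is steepest descent on a convex quadratic. Nonsymmetric matrices appear when the gradient is distorted by a fixed linear map, and in gradient descent-ascent on a quadratic saddle function (Sect. 6).

The role of the eigenvalue interval is taken by the numerical range

$$W(H)=\{x^*Hx \mid x\in\mathbb C^n,\ \|x\|=1\}.$$

Call a nonempty set $\Omega\subset\mathbb C$ *admissible* if it is compact, convex, symmetric about the real axis and contained in $\{\operatorname{Re}w>0\}$. We assume that an admissible $\Omega\supset W(H)$ is known.

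With $p(w)=\prod_{j=0}^{k-1}(1-\lambda_jw)$, we have $z^k-z^*=p(H)(z^0-z^*)$ and $F(z^k)=p(H)F(z^0)$. Hence the condition

$$\|p(H)\|\le\varepsilon \tag{2}$$

implies, for every $z^0$ and every ordering of the steps, the stopping rules

i. $\|z^k-z^*\|\le\varepsilon\|z^0-z^*\|$,

ii. $\|F(z^k)\|\le\varepsilon\|F(z^0)\|$.

For symmetric $H$, (2) says that each eigencomponent of the error is reduced by the factor $\varepsilon$. This is the strongest of the rules used by Gonzaga [9].

**The step length problem.** Given $\Omega$ and $\varepsilon\in(0,1)$, find as few positive step lengths as possible such that (2) holds whenever $W(H)\subset\Omega$.

For $\Omega=[\mu,L]$ and $C=L/\mu$, the main theorem of [9] solves this problem with at most $\lceil\frac12\sqrt C\log(2/\varepsilon)\rceil$ steps, the inverses of Chebyshev roots. These steps go back to Young [21]. Later work has treated their stable ordering [1], clustered spectra [13], and non-quadratic convex functions, for which the silver steps of Altschuler and Parrilo [2] are now known to have the optimal order [12]. For an interval the Chebyshev count cannot be lowered. We improve the theorem by extending it from intervals to all admissible sets.

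### 1.1 Complexity results

Define

$$d(w)=\frac{|w|^2}{\operatorname{Re}w},\qquad \mu=\min_{w\in\Omega}\operatorname{Re}w,\qquad D=\max_{w\in\Omega}d(w).$$

Note that $\mu\in\Omega$. For real $\lambda$,

$$|1-\lambda w|^2=1+|w|^2\big(\lambda^2-2\lambda/d(w)\big). \tag{3}$$

The following results are known for nonsymmetric matrices.

- A constant step must be smaller than $2/D$, by (3). For large $D/\mu$ it needs a number of iterations of order $(D/\mu)\log(1/\varepsilon)$.
- Chebyshev steps apply when $\Omega$ is enclosed in an ellipse, and they are real when the foci are real (Manteuffel [15]; see also [4]). This is the closest earlier extension within the method (1). On a sector it gains only a constant factor over a constant step.
- Krylov methods, whose errors are $q(H)(z^0-z^*)$ with $\deg q\le k$ and $q(0)=1$, have an optimal convergence factor given by the Green function of $\Omega$ [5,7,8]. The known ways of attaining it on general sets use memory or complex step lengths [8,16].

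We have not found in the literature the complexity of (1) with real steps on a general set. To state it, let

$$\gamma(\varphi)=\frac{\pi}{2(\pi-\varphi)},\qquad \theta(t)=\max\{|\arg w| \mid w\in\Omega,\ d(w)\ge t\}\quad(0<t\le D),$$

and

$$\Gamma=\exp\int_\mu^D\gamma(\theta(t))\,\frac{dt}{t}. \tag{4}$$

On $[0,\pi/2]$ the function $\gamma$ increases from $1/2$ to $1$, with $\gamma'\le2/\pi$. Thus $\sqrt{D/\mu}\le\Gamma\le D/\mu$, and $\Gamma=\sqrt C$ for an interval. Let $\theta_0=\theta(\mu)$ be the largest argument in $\Omega$.

In Sect. 3 we show that $\mathcal O(\Gamma\log(2/\varepsilon))$ positive steps suffice. In Sect. 4 we assume $D\ge2\mu$ and show that, in the worst case over all dimensions, real steps need order $\Gamma\log(1/\varepsilon)$ iterations, and Krylov methods need at least order $\Gamma\cos\theta_0\log(1/\varepsilon)$. In Sect. 5 we obtain, for a lens of half-angle $\theta$ with vertices $\mu$ and $L=C\mu$, the bound

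$$k\le\left\lceil\frac{C^{\gamma(\theta)}}2\log\frac A\varepsilon\right\rceil$$

with an absolute constant $A$.

The letters $c,c_1,c_2$ denote positive absolute constants, and $c$ may change from one occurrence to the next.

## 2 Tools

We shall use four published facts and one elementary lemma.

**Numerical range.** For every polynomial $p$, $\|p(H)\|\le(1+\sqrt2)\max_{W(H)}|p|$ (Crouzeix and Palencia [6]).

**Herglotz functions.** Let $h$ be analytic outside a compact real interval $I$ and real on $\mathbb R\setminus I$. Assume that $\operatorname{Im}h\ge0$ in the upper half-plane and that $-uh(u)\to m$ as $u\to\infty$. Then $h(u)=\int d\nu(t)/(t-u)$ for a positive measure $\nu$ on $I$ of mass $m$ (see [3]).

**Green functions** (see [17]). Let $E$ be a compact connected subset of the open right half-plane with more than one point. Let $g_E$ be the Green function, with pole at infinity, of the unbounded component of its complement. Extended by zero, $g_E$ is continuous and subharmonic in $\mathbb C$. Let $\omega_E$ be the harmonic measure of that component at the origin, a probability measure on $E$.

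If $\deg q\le j$ and $q(0)=1$, then $\log|q|-jg_E$ is subharmonic in that component, infinity included. Hence

$$\int\log|q|\,d\omega_E\ge-j\,g_E(0). \tag{5}$$

The function $g_E$ decreases when $E$ grows. For a segment with endpoints $a,a'$, it equals $\cosh^{-1}\big((|\zeta-a|+|\zeta-a'|)/|a-a'|\big)$. Since $\cosh^{-1}8<3$,

$$g_E\le3\ \text{ on } \{|\zeta|\le R\}\quad\text{if $E$ contains a segment of length $R/2$ lying in this disc.} \tag{6}$$

**The Carleman–Tsuji inequality** ([20, Ch. III], [11, Sect. 8.1]). Let $g\ge0$ be continuous and subharmonic in $\mathbb C$, and let $0<2r_1\le r_2$. Assume that $g$ has a zero on each circle $|\zeta|=r$ with $r_1\le r\le r_2$. Let $\Theta(r)$ be the angle of the longest arc of that circle on which $g>0$. Then

$$g(0)\le c\,\max_{|\zeta|=r_2}g(\zeta)\;\exp\left(-\int_{r_1}^{r_2/2}\frac{\pi}{\Theta(r)}\frac{dr}r\right). \tag{7}$$

**Rounding a measure.** Replacing a measure by its quantiles is a standard device in potential theory [18]. We need the following one-sided form.

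**Lemma 1** *Let $\nu$ be a positive measure of finite mass $m$ with compact support in $(0,\infty)$. There are $k=\lfloor m\rfloor$ positive step lengths such that, for $\operatorname{Re}w>0$ and $\operatorname{Im}w>0$,*

$$\log|p(w)|\le\int\log|1-w/t|\,d\nu(t)+\log\frac{|w|}{\operatorname{Im}w}.$$

*Proof* Let $N(t)=\nu((0,t])$. Take as roots of $p$ the jump points of $\lfloor N\rfloor$, with multiplicity. Set $f(t)=\log|1-w/t|$. Since $f(\infty)=0$, integration by parts gives

$$\log|p(w)|-\int f\,d\nu=\int_0^\infty(N-\lfloor N\rfloor)f'\,dt.$$

By (3), $f$ decreases up to $t=d(w)$, where it equals $\log(\operatorname{Im}w/|w|)$, and then increases to $0$. As $0\le N-\lfloor N\rfloor<1$, the integral is at most $-f(d(w))$. □

## 3 An infinite dimensional problem

Lemma 1 lets us look for a measure instead of a finite set of roots. We need a measure of small mass whose logarithmic potential is negative on $\Omega$. We describe it by a function $\xi$, through the exponential representation of Herglotz functions [3]. The gain is that the logarithm of the mass becomes linear in $\xi$, and the requirement on the potential follows from a linear inequality.

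Let $\xi:(0,\infty)\to[0,1]$ be measurable with bounded support. Define

$$J(\xi)=\int_0^\infty\frac{\xi(t)}{1+t}\,dt,\qquad P\xi(u)=\frac1\pi\int_0^\infty\frac{\xi(t)\operatorname{Im}u}{|t-u|^2}\,dt,\qquad G(u)=\exp\left(J(\xi)-\int_0^\infty\frac{\xi(t)}{t-u}\,dt\right).$$

For $u=re^{i\varphi}$ with $0<\varphi<\pi$, we have $\arg G(u)=-\pi P\xi(u)$. The kernel of $P$ has total mass $1-\varphi/\pi=1/(2\gamma(\varphi))$. In particular, $\operatorname{Re}G(u)\le0$ whenever $P\xi(u)\ge1/2$.

**Lemma 2** *There is a compactly supported positive measure $\nu$ on $[0,\infty)$, of mass $e^{J(\xi)}$, with the following property. If $\operatorname{Im}u>0$ and $\operatorname{Re}G(su)\le0$ for $0<s\le1$, then*

$$\int\log\frac{|t-u|}{t+1}\,d\nu(t)\le-1+\int_0^1\operatorname{Re}G(su)\frac{ds}s. \tag{8}$$

*Moreover, if $u=re^{i\varphi}$ with $0<\varphi<\pi$ and $r\ge1$, and $\xi\ge1/2$ on $(0,r)$, then*

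$$|G(su)|\ge s\,\sin(\varphi/2)\sqrt{r/2}\qquad(0<s\le1). \tag{9}$$

*Proof* In the upper half-plane, $-G(u)/u$ has argument $\pi-\varphi-\pi P\xi(u)\in[0,\pi]$. Also $G(\infty)=e^{J(\xi)}$. The Herglotz representation gives a measure $\nu$ of this mass with

$$G(u)=\int\frac{u}{u-t}\,d\nu(t),\qquad \int\frac{d\nu(t)}{t+1}=G(-1)=1.$$

Let $U(u)=\int\log|t-u|\,d\nu(t)$, so that $s\frac{d}{ds}U(su)=\operatorname{Re}G(su)$. For $sr<1$,

$$U(su)-U(-1)\le\int\log\frac{t+sr}{t+1}\,d\nu(t)\le-\int\frac{1-sr}{t+1}\,d\nu(t)=-(1-sr).$$

Integrating along the ray and letting $s\to0$, we get (8).

The function $t\mapsto\log(|t-u|/(t+r))$ decreases from $0$ to $\log\sin(\varphi/2)$ and then increases to $0$. Therefore

$$\log\frac{|G(u)|}{G(-r)}=-\int_0^\infty\xi(t)\frac d{dt}\log\frac{|t-u|}{t+r}\,dt\ge\log\sin(\varphi/2),$$

and the same holds with $su,sr$ in place of $u,r$. Since $G(-r)/r=\int d\nu(t)/(t+r)$ decreases with $r$, we have $G(-sr)\ge sG(-r)$. Finally,

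$$\log G(-r)\ge\frac12\int_0^r\Big(\frac1{t+1}-\frac1{t+r}\Big)dt=\frac12\log\frac{r+1}2 .$$

These three inequalities give (9). □

**Choice of $\xi$.** Along a ray of angle $\varphi$, the constant $\gamma(\varphi)$ has Poisson integral exactly $1/2$. This suggests $\xi(t)\approx\gamma(\theta(t))$, and explains (4). The function $\gamma(\theta(t))$ is not constant, however, and a fixed relative correction would change the exponent in the final bound. The next lemma makes a correction of bounded total cost.

**Lemma 3** *Let $\eta:(0,\infty)\to[0,1]$ be nonincreasing with bounded support. There is a measurable $\xi$ with bounded support such that $\eta\le\xi\le1$, $J(\xi)\le J(\eta)+4$, and*

$$P\xi(u)\ge\frac{\min\{\eta(d(u)),\,1-\frac14\cos\varphi\}}{2\gamma(\varphi)}\qquad\text{for } u=re^{i\varphi},\ 0<\varphi<\pi/2. \tag{10}$$

*Proof* Set

$$e(t)=\frac t4\int_t^\infty\frac{\eta(t)-\eta(s)}{s^2}\,ds\ge0,\qquad \xi(t)=\min\{1,\ \eta(t/18)+e(t)\}.$$

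The function $\bar\eta(t)=t\int_t^\infty\eta(s)s^{-2}ds$ takes values in $[0,1]$, and $e=-t\bar\eta'/4$ almost everywhere. Hence $J(e)\le\int e\,dt/t\le1/4$. Also

$$\int_0^\infty\frac{\eta(t/18)}{1+t}\,dt=\int_0^\infty\frac{\eta(s)}{s+1/18}\,ds\le J(\eta)+\log18.$$

This proves the bound on $J(\xi)$.

Let $a$ be the minimum in (10), $y=\operatorname{Im}u$, $d=d(u)=r/\cos\varphi$, and

$$\Delta=\int_d^\infty\frac{\max\{a-\eta(s),0\}}{s^2}\,ds\le\frac1d .$$

We must show that $\int_0^\infty(\xi(t)-a)\,y\,|t-u|^{-2}dt\ge0$. We split the integral in three parts.

- For $t>18d$ we have $|t-u|\ge17t/18$. This part is at least $-(18/17)^2y\Delta/18\ge-y\Delta/16$.
- For $r<t\le18d$ we have $\xi(t)\ge a$, so this part is nonnegative.
- For $t\le r$ we have $\eta(t)\ge a$, and so $e(t)\ge t\Delta/4$. Since $a+t\Delta/4\le a+\frac14\cos\varphi\le1$, it follows that $\xi(t)-a\ge t\Delta/4$. As $|t-u|^2\le2r^2$, this part is at least $y\Delta/16$.

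The sum is nonnegative. □

**Solution of the step length problem.** Scaling $\Omega$ does not change $\Gamma$, so assume that $\mu=2$. Define

$$\eta(t)=\min\big\{1,\ \gamma(\theta(t/3))+2(t/3)^{-1/8}\big\}\quad\text{for }0<t\le3D,$$

and $\eta(t)=0$ for $t>3D$. Splitting the integral at $t=6$ gives $J(\eta)\le\log7+\log\Gamma+16$. Take $\xi$ from Lemma 3 and $\nu$ from Lemma 2. The mass of $\nu$ is at most $c\Gamma$.

Given $B\ge1$, apply Lemma 1 to $B\nu$ translated one unit to the right. This produces a polynomial $p$ with $k\le cB\Gamma$ positive step lengths. We claim that

$$\log|p(w)|\le-B+c\qquad\text{for all }w\in\Omega. \tag{11}$$

By symmetry it suffices to consider $w=x+iy\in\Omega$ with $y\ge0$. Note that $x\ge2$ and $d(w)\ge2$. We first move $w$ away from the real axis, where Lemma 1 is weak. Put

$$\beta=d(w)^{-1/8}<0.92,\qquad\varphi=\max\{\arg(w-1),\beta\},\qquad u=(x-1)(1+i\tan\varphi)=re^{i\varphi}.$$

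The point $u+1$ equals $w$ or lies vertically above it. Since the roots of $p$ are real, $|p(w)|\le|p(u+1)|$. Moreover,

$$1\le r\le d(u)\le3d(w),\qquad \varphi\le\arg w+\beta. \tag{12}$$

Indeed, if $\varphi=\beta$, then $d(u)=(x-1)/\cos^2\beta\le3x\le3d(w)$. Otherwise $u=w-1$, so that $d(u)\le2d(w)$. In this case $|w|^2\ge2d(w)$ gives $\varphi-\arg w\le\arcsin(1/|w|)\le\pi/(2|w|)\le\beta$.

Let $0<s\le1$. From (12) and $\gamma'\le1$,

$$\eta(d(su))\ge\eta(3d(w))\ge\min\{1,\gamma(\arg w)+2\beta\}\ge\min\{1,\gamma(\varphi)+\beta\}.$$

Also $1-\gamma(\varphi)=(\pi/2-\varphi)/(\pi-\varphi)\ge(\cos\varphi)/\pi$, and $1/\pi-1/4>1/15$. With $\delta=\min\{\beta,(\cos\varphi)/15\}$, inequality (10) gives $P\xi(su)\ge(1+\delta)/2$. Since $P\xi\le1$,

$$\operatorname{Re}G(su)=|G(su)|\cos(\pi P\xi(su))\le-\delta|G(su)|.$$

We have $r\le3D$, and $\xi\ge\eta\ge1/2$ on $(0,3D]$. Thus both (8) and (9) apply. Using Lemma 1 at the point $u+1$, with $|u+1|\le2r$ and $B\ge1$, we obtain

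$$\log|p(w)|\le-B-\delta\sin(\varphi/2)\sqrt{r/2}+\log\frac2{\sin\varphi}. \tag{13}$$

If $\varphi>1$, the last term is bounded and (11) follows. If $\varphi\le1$, then $\delta\ge\beta/30$ and $d(w)\le x/\cos^21\le7r$. Since $\varphi\ge\beta$, the last two terms of (13) add up to at most

$$-c\,d(w)^{1/4}+\log\big(\pi\,d(w)^{1/8}\big),$$

which is bounded above by an absolute constant. This proves (11), and we can state the main result.

**Theorem 1** *There is an absolute constant $c_1$ with the following property. For every admissible $\Omega$ and every $\varepsilon\in(0,1)$ there are*

$$k\le c_1\,\Gamma\log(2/\varepsilon)$$

*positive step lengths, depending only on $\Omega$ and $\varepsilon$, such that (2) holds for every $H$ with $W(H)\subset\Omega$. Thus $z^k$ satisfies both stopping rules, in every dimension, from every initial point and for every ordering of the steps.*

*Proof* Choose $B=\log(1/\varepsilon)+\log(1+\sqrt2)+c+1$, with $c$ from (11), and apply the Crouzeix–Palencia inequality. □

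**Simpler bounds.** We evaluate $\Gamma$ for two families of sets.

**Corollary 1** *Let $C=L/\mu\ge1$.*

*(a) For the truncated sector $\Omega=\{w \mid \operatorname{Re}w\ge\mu,\ |w|\le L,\ |\arg w|\le\theta\}$ with $\theta<\pi/2$,*

$$\Gamma\le(C/\cos\theta)^{\pi/(2\pi-2\theta)},$$

*with equality if $C\cos\theta\ge1$.*

*(b) Let $m\ge0$. Let $\Omega$ be an admissible subset of $\{x+iy \mid \mu\le x\le L,\ y^2\le m^2\mu x\}$ which contains $L$ and $\mu(1+im)$. Then $\Gamma$ lies between two absolute multiples of $\sqrt{(1+m^2)(C+m^2)}$.*

*Proof* (a) We have $D\le L/\cos\theta$ and $\theta(t)\le\theta$. Both are equalities when $Le^{i\theta}\in\Omega$.

(b) Let $\mu=1$. Then $\max\{C,1+m^2\}\le D\le C+m^2$. For $t\le1+m^2$ we have $\theta(t)=\arctan m$, so $\gamma(\theta(t))=1-\mathcal O(1/(1+m))$. For $t\ge2(1+m^2)$, the inequality $d(w)\ge t$ forces $x\ge t/2$, so $\theta(t)\le m\sqrt{2/t}$. Inserting these estimates in (4),

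$$\log\Gamma=\log(1+m^2)+\frac12\log\frac D{1+m^2}+\mathcal O(1).\qquad\square$$

For $\theta=0,\ \pi/6,\ \pi/4$, the exponents in (a) are $1/2,\ 3/5,\ 2/3$.

Ellipses do not give these exponents for $\theta>0$. Let $C$ be large, and consider an ellipse with real foci which contains the sector and excludes the origin. Its semiaxes satisfy $a\ge a'\ge L\sin\theta$, and its center satisfies $x_0\le a+\mu$. Its Chebyshev convergence factor is

$$\frac{a+a'}{x_0+\sqrt{x_0^2-a^2+a'^2}}=1-\mathcal O(\mu/a'),$$

which corresponds to the exponent $1$. In case (b) an ellipse does give the right order, and the new information is the lower bound that follows.

## 4 Complexity for arbitrary step lengths

We now show that $\Gamma$ cannot be replaced by anything of smaller order. The first step turns measures into matrices.

**Lemma 4** *Let $\sigma$ be a probability measure on an admissible set $\Omega$, and let $k\in\mathbb N$. There are a real normal matrix $H$ with $W(H)\subset\Omega$ and a real unit vector $e$ such that $\|q(H)e\|\ge\exp\int\log|q|\,d\sigma$ for all real polynomials $q$ of degree at most $k$.*

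*Proof* By Carathéodory's theorem, some probability measure with finitely many atoms $x_l+iy_l\in\Omega$ and weights $\sigma_l$ has the same moments $\int w^a\bar w^{a'}$, $0\le a,a'\le k$, as $\sigma$. Let $H$ be block diagonal with blocks $\begin{pmatrix}x_l&y_l\\-y_l&x_l\end{pmatrix}$, and let $e$ have blocks $(\sqrt{\sigma_l},0)^T$. Then $W(H)$ is the convex hull of the points $x_l\pm iy_l$, and $\|q(H)e\|^2=\int|q|^2d\sigma$. Jensen's inequality ends the proof. □

The restriction to real steps enters through the set

$$\hat\Omega=\{\zeta \mid \operatorname{Re}\zeta>0,\ d(\zeta)=d(w)\text{ and }|\zeta|\ge|w|\text{ for some }w\in\Omega\}.$$

It is obtained by sliding each point of $\Omega$ along its circle $d=\text{const}$, away from the origin, until it reaches the real axis. It is compact, connected and symmetric, and it contains $\Omega$ and $[\mu,D]$. For $\zeta,w$ as in the definition, (3) and Bernoulli's inequality give

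$$\log|1-\lambda\zeta|\le\frac{|\zeta|^2}{|w|^2}\log|1-\lambda w|\qquad\text{for all }\lambda\in\mathbb R. \tag{14}$$

So real steps which work on $\Omega$ must also work on $\hat\Omega$.

**Lemma 5** *If $D\ge2\mu$, then $g_{\hat\Omega}(0)\le c_2/\Gamma$ and $g_\Omega(0)\le c_2/(\Gamma\cos\theta_0)$.*

*Proof* Let $w\in\Omega$ with $\arg w\ge0$, and let $\mu\le r\le|w|$. The segment from $\mu$ to $w$ lies in $\Omega$ and contains a point of modulus $r$. This point is within distance $\mu$ of the line $\mathbb Rw$, so its argument is at least $\arg w-\arcsin(\mu/r)$.

Next let $E$ be $\Omega$ or $\hat\Omega$. Suppose that $E$ contains a point of modulus $r$ and nonnegative argument at least $\varphi-\arcsin(\mu/r)$, where $0\le\varphi<\pi/2$. Then $g_E$ vanishes at this point and at its conjugate. Since $\gamma'\le2/\pi$,

$$\pi/\Theta(r)\ge\gamma(\varphi)-\mu/r. \tag{15}$$

*The set $\hat\Omega$.* For $0\le\varphi\le\theta_0$ let $D(\varphi)=\max\{d(w) \mid w\in\Omega,\ \arg w\ge\varphi\}$. For $\mu\le r\le D$ let $\vartheta(r)$ be the largest $\varphi$ with $D(\varphi)\cos\varphi\ge r$. Take $w\in\Omega$ with $\arg w\ge\vartheta(r)$ and $d(w)\cos\vartheta(r)\ge r$.

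If $|w|\le r$, the point $\zeta$ of the closed upper half-plane with $|\zeta|=r$ and $d(\zeta)=d(w)$ belongs to $\hat\Omega$ and has argument at least $\vartheta(r)$. If $|w|>r$, we use the segment above. In both cases (15) holds with $\varphi=\vartheta(r)$.

By Fubini's theorem,

$$\log\Gamma=\frac12\log\frac D\mu+\int_0^{\theta_0}\gamma'(\varphi)\log\frac{D(\varphi)}\mu\,d\varphi,$$

$$\int_\mu^D\gamma(\vartheta(r))\frac{dr}r\ge\frac12\log\frac D\mu+\int_0^{\theta_0}\gamma'(\varphi)\log\frac{D(\varphi)\cos\varphi}\mu\,d\varphi\ \ge\ \log\Gamma-\log2,$$

where we used $\int_0^{\pi/2}\log\cos\varphi\,d\varphi=-\frac\pi2\log2$. Hence the integral in (7), with $r_1=\mu$ and $r_2=D$, is at least $\log\Gamma-c$. The segment $[\mu,D]$ gives (6) with $R=D$, and the first bound follows.

*The set $\Omega$.* Take $w_0\in\Omega$ with $d(w_0)=D$. The condition $D\ge2\mu$ means that $|w_0-\mu|\ge\mu$, and so $|w_0-\mu|\ge|w_0|/2$. Thus (6) holds with $R=|w_0|\ge D\cos\theta_0$.

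If $D\cos\theta_0<2\mu$, then $\Gamma\cos\theta_0<2$, and $g_\Omega(0)\le3$ suffices. Otherwise let $\mu\le r\le D\cos\theta_0$. Every $w\in\Omega$ with $d(w)\ge r/\cos\theta_0$ has $|w|\ge r$. So (15) holds with $\varphi=\theta(r/\cos\theta_0)$. The integral in (7), with $r_1=\mu$ and $r_2=D\cos\theta_0$, is then at least $\log(\Gamma\cos\theta_0)-c$. □

**Theorem 2** *Let $\Omega$ be admissible with $D\ge2\mu$, and let $k\in\mathbb N$. For each statement below there are a problem $(P_z)$ with $W(H)\subset\Omega$, whose dimension depends on $k$, and a point $z^0\ne z^*$ such that the statement holds for all $j\le k$.*

*(a) For every choice of real step lengths,*

$$\|z^j-z^*\|\ge e^{-c_2j/\Gamma}\,\|z^0-z^*\|.$$

*(b) For every real polynomial $q$ with $\deg q\le j$ and $q(0)=1$,*

$$\|q(H)(z^0-z^*)\|\ge e^{-c_2j/(\Gamma\cos\theta_0)}\,\|z^0-z^*\|.$$

*Proof* Part (b) follows from (5), Lemma 5 and Lemma 4, with $\sigma=\omega_\Omega$ and $z^0-z^*=e$.

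For (a) and $\zeta\in\hat\Omega$, let $w(\zeta)$ be the point of least modulus among the $w\in\Omega$ with $d(w)=d(\zeta)$ and $\operatorname{Im}w\ge0$. This least modulus is lower semicontinuous in $\zeta$, so the map $w(\cdot)$ is Borel. Put $\kappa(\zeta)=|\zeta|^2/|w(\zeta)|^2\ge1$ and $\bar\kappa=\int\kappa\,d\omega_{\hat\Omega}\ge1$. Let $\sigma$ be the image of $\kappa\,\omega_{\hat\Omega}/\bar\kappa$ under $w(\cdot)$.

For the polynomial $p$ of any $j$ real steps, (14) and (5) give

$$\int\log|p|\,d\sigma\ge\frac1{\bar\kappa}\int\log|p|\,d\omega_{\hat\Omega}\ge-j\,g_{\hat\Omega}(0).$$

Lemmas 4 and 5 complete the proof. □

Choosing $F(z^0)=e$ instead gives the same bounds for rule (ii). In (a) the problem is fixed before the steps are chosen, so the bound also covers line searches, other adaptive rules and negative steps. Together with Theorem 1, it shows that for $D\ge2\mu$ and $\varepsilon\le1/2$ the complexity of (1) is $\Gamma\log(1/\varepsilon)$, up to absolute factors.

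**Remark** By (b), a Krylov method can save at most a factor of order $1/\cos\theta_0$ in the worst case. This saving does occur. For the vertical segment with endpoints $\mu(1\pm im)$, $m\ge1$, Corollary 1 shows that $\Gamma$ has order $m^2$. The Chebyshev polynomials of this segment, which have complex roots, need only $\mathcal O(m\log(2/\varepsilon))$ iterations.

## 5 Explicit step lengths for a lens

The theorem of [9] has explicit steps and the optimal convergence factor. Both features survive for the *lens* with vertices $0<\mu<L$ and half-angle $\theta\in(0,\pi/2)$. This is the convex set bounded by the two circular arcs which join $\mu$ to $L$ and meet the real axis at angles $\pm\theta$. Put

$$C=\frac L\mu,\qquad\gamma=\gamma(\theta),\qquad a=\sin(\pi\gamma),\qquad\rho=\frac{C^\gamma-1}{C^\gamma+1}.$$

**Theorem 3** *There is an absolute constant $A$ with the following property. Assume that $W(H)$ lies in the lens. For $k\ge1$ let $\lambda_j=1/w_j$, $j=0,\dots,k-1$, where*

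$$w_j=\frac{L+\mu}2+\frac{L-\mu}2\tanh\left(\frac1{2\gamma}\sinh^{-1}\Big(a\cot\frac{(2j+1)\pi}{2k}\Big)\right). \tag{16}$$

*Then $\|p(H)\|\le A\rho^k$. In particular, (2) holds for $k=\lceil\frac12C^\gamma\log(A/\varepsilon)\rceil$. The constant $A$ may be replaced by $12/\sin(\theta/2)$.*

*Conversely, for each $k$ there are a problem with $W(H)$ in the lens and an initial point for which no Krylov method reduces the error below $\rho^k\|z^0-z^*\|$ in $k$ iterations.*

At $\theta=0$, (16) gives exactly the Chebyshev roots of [9]. At $\theta=\pi/2$ it gives the constant step $2/(L+\mu)$. The proof represents the Green function of the lens by a measure on its axis, which is a mother body in the terminology of [10].

*Proof* *The measure.* Let

$$v=\frac{w-\mu}{L-w},\qquad\Phi(w)=\frac{1+(-v)^\gamma}{1-(-v)^\gamma}.$$

The lens corresponds to $|\arg v|\le\theta$. On its boundary $(-v)^\gamma$ is purely imaginary, and its Green function is $\log|\Phi|$, with $\Phi(0)=1/\rho$. The converse statement now follows from (5) and Lemma 4.

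Parametrize $t\in(\mu,L)$ by $e^\tau=(t-\mu)/(L-t)$. With $\operatorname{arccot}$ taking values in $(0,\pi)$, set

$$N(\tau)=\frac k\pi\operatorname{arccot}\Big(-\frac{\sinh\gamma\tau}a\Big),\qquad\text{so that}\qquad N'(\tau)=\frac{k\gamma a}\pi\,\frac{\cosh\gamma\tau}{a^2+\sinh^2\gamma\tau}.$$

The function $\Phi$ maps the upper half-plane into the lower one. The boundary values of $k\arg\Phi$ are $0$ to the left of $\mu$, $-\pi N$ on $(\mu,L)$, and $-\pi k$ to the right of $L$. The imaginary part of $\int\log(1-w/t)\,dN$ is also bounded and harmonic, and has the same boundary values. So the two analytic functions differ by a constant, which is found at $w=0$. Therefore

$$\int\log|1-w/t|\,dN=k\log\rho\qquad\text{on the open upper arc of the lens.} \tag{17}$$

*The rounding error.* The points (16) are those where $N$ is a half-integer. Their counting function is $N_0=\lfloor N+1/2\rfloor$. Fix $w$ on the open upper arc, with $v=e^{\tau_0+i\theta}$. Up to a term independent of $\tau$, we have $\log|1-w/t|=f_\theta(\tau)+h(\tau)$, where

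$$f_\beta(\tau)=\frac12\log\frac{\cosh(\tau-\tau_0)-\cos\beta}{\cosh(\tau-\tau_0)+1},\qquad h(\tau)=\log\frac{e^\tau+e^{\tau_0}}{e^\tau+1/C}.$$

Both $dN$ and $dN_0$ have mass $k$. So (17) and integration by parts give

$$\log|p(w)|=k\log\rho+I(\theta)+\int(N-N_0)h'\,d\tau, \tag{18}$$

where $I(\beta)=\int f_\beta\,d(N_0-N)=\int(N-N_0)f_\beta'\,d\tau$.

Let $S(\tau)=\int_{-\infty}^\tau(N-N_0)$. Since $N(-\tau)=k-N(\tau)$, the function $S$ is even. For $\tau\le0$, $N'$ increases. Hence the integrals of $N-N_0$ over the successive pieces $l/2\le N\le(l+1)/2$ of this half-line alternate in sign and decrease in size.

With $\alpha=\pi N/k\le\pi/2$, we have

$$\gamma\frac{d\tau}{d\alpha}=\frac a{\sin\alpha\sqrt{\sin^2\alpha+a^2\cos^2\alpha}}\le\frac1{\sin\alpha}\le\frac\pi{2\alpha}.$$

So $N\,d\tau/dN\le\pi$, and the first of the alternating integrals is at most $\pi/2$. Thus $0\le S\le\pi/2$. Since $h''$ is a difference of two probability densities, the last term of (18) equals $-\int Sh''\,d\tau\le\pi/2$.

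The function $f_\beta$ decreases from $0$ to $\log\sin(\beta/2)$ and then increases to $0$. As $|N-N_0|\le1/2$,

$$I(\beta)\le-\log\sin(\beta/2). \tag{19}$$

By symmetry, the maximum principle and the Crouzeix–Palencia inequality,

$$\|p(H)\|\le\frac{(1+\sqrt2)e^{\pi/2}}{\sin(\theta/2)}\,\rho^k\le\frac{12}{\sin(\theta/2)}\,\rho^k.$$

*Small angles.* It remains to bound $I(\theta)$ by an absolute constant for $\theta\le\pi/4$. Then $\gamma\le2/3$ and $a^2\ge3/4$, and

$$\Big|\frac{N''}{N'}\Big|=\gamma\,|\tanh\gamma\tau|\Big(1+\frac{2(1-a^2)}{a^2+\sinh^2\gamma\tau}\Big)\le\frac23\Big(1+\frac1{2\sqrt3}\Big)<0.9.$$

Write $x=\tau-\tau_0$ and $M=N'(\tau_0)$, so that $Me^{-0.9|x|}\le N'(\tau)\le Me^{0.9|x|}$. Let $\theta\le\beta\le1$. Since $f_\theta\le f_\beta$,

$$I(\theta)-I(\beta)\le\int(f_\beta-f_\theta)\,dN\le\frac M2\int e^{0.9|x|}\log\Big(1+\frac{1-\cos\beta}{\cosh x-1}\Big)dx\le c\beta M. \tag{20}$$

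Direct differentiation shows that $|f_\beta'|+|f_\beta''|$ is at most $c/(x^2+\beta^2)$ for $|x|\le1$, and at most $ce^{-|x|}$ for $|x|\ge1$. The function $Q=(N-N_0)^2/2$ is continuous, lies in $[0,1/8]$, and satisfies $Q'=(N-N_0)N'$ almost everywhere. Hence

$$I(\beta)=-\int Q\,\Big(\frac{f_\beta'}{N'}\Big)'d\tau\le\frac1{8M}\int\big(|f_\beta'|+|f_\beta''|\big)e^{0.9|x|}\,dx\le\frac c{\beta M}. \tag{21}$$

If $M\le1$, use (19) and (20) with $\beta=1$. If $1<M<1/\theta$, use (20) and (21) with $\beta=1/M$. If $M\ge1/\theta$, use (21) with $\beta=\theta$. In each case $I(\theta)\le c$. □

## 6 Toward possible applications

**Minimization with a distorted gradient.** Let $f$ be a quadratic whose Hessian $Q$ has eigenvalues in $[\mu,L]$, and let $C=L/\mu$. Suppose that the algorithm moves along $-(I+E)\nabla f$, where $E$ is a fixed unknown matrix with $\|E\|\le\sin\theta<1$.

In the variable $Q^{1/2}(z-z^*)$, this is (1) with $H=Q^{1/2}(I+E)Q^{1/2}$. Each point of $W(H)$ has the form $t(1+\zeta)$ with $t\in[\mu,L]$ and $|\zeta|\le\sin\theta$. So $W(H)$ lies in a truncated sector of half-angle $\theta$. For fixed $\theta$, Theorem 1 gives $f(z^k)-f(z^*)\le\varepsilon^2(f(z^0)-f(z^*))$ in $\mathcal O(C^{\gamma(\theta)}\log(2/\varepsilon))$ steps.

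**Saddle functions.** Simultaneous descent-ascent on $\frac12x^TQ_1x+x^TKy-\frac12y^TQ_2y$, with a common step length for $x$ and $y$, is (1) with

$$H=\begin{pmatrix}Q_1&K\\-K^T&Q_2\end{pmatrix}.$$

Assume that $Q_1,Q_2$ have eigenvalues in $[\mu,L]$, with $C=L/\mu\ge2$, and that $\varepsilon\le1/2$. If $\|Q_1^{-1/2}KQ_2^{-1/2}\|\le\tan\theta$ for a fixed $\theta$, the bound is again $\mathcal O(C^{\gamma(\theta)}\log(1/\varepsilon))$.

If instead $\|K\|\le m\mu$, then $W(H)$ lies in a rectangle covered by Corollary 1(b). After a permutation of the coordinates, the matrices of Lemma 4 have this saddle form. The complexity therefore has exactly the order

$$\sqrt{(1+m^2)(C+m^2)}\,\log(1/\varepsilon),$$

against $(C+m^2)\log(1/\varepsilon)$ for constant steps [14]. The lower bound does not cover methods that give the two players different step lengths, such as that of Shugart and Altschuler [19].

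These results are theoretical. The constant in Theorem 1 is large and has not been optimized, so the steps (16) are the natural candidates for computation. In finite precision they would need a stable ordering, as Chebyshev steps do [1]. We have not studied this question, nor the case in which $\Omega$ is unknown.
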